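# A short proof of the noise sensitivity bound for the Wasserstein metric on images

Claude

*Autonomous unpublished manuscript*

## Abstract

Lager, Mordant and Moscovich proved that pixel noise of standard deviation $\sigma$ moves an $n\times n$ image by $O((n\sigma)^{1/p})$ in the signed $p$-Wasserstein discrepancy, for every integer $p\ge2$. Their proof rests on a multiscale coupling. We replace that coupling by one explicit intermediate measure, obtained from a discrete Poisson equation. The upper bound then follows from a single variance computation. The proof gives a smaller constant and covers every grid size $n\ge2$ and every real $p\ge2$. The same equation also yields their bounds for $p=1$ and for two different images.

## 1. Introduction

Optimal transport compares two images by the cost of rearranging the intensity of one into the other. When the images are noisy, one needs to know how much of this cost is due to the noise. Lager, Mordant and Moscovich (2026), abbreviated LMM below, studied this question for zero-sum Gaussian noise on a cyclic $n\times n$ grid. Their main result (LMM, Theorem 3.5) concerns two independently corrupted copies of an image $\mu$. For $n$ a power of two and integer $p\ge2$, it states that
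$$
\mathbb E\big[W_p^\pm(\mu+\varepsilon_1,\mu+\varepsilon_2)^p\big]\le \frac{4\sqrt2}{\sqrt\pi}\,n\sigma, \tag{1}
$$
and it bounds $\mathbb E W_p^\pm$ from below by an explicit multiple of $n^{2/p-1}\sigma^{1/p}$. Thus the signed 2-Wasserstein discrepancy grows like $\sqrt\sigma$.

**Related work.** LMM prove (1) by removing the common mass of the two measures, normalizing what remains, applying the dyadic bound of Weed and Bach (2019, Proposition 1), and summing over scales. The transport plan is supplied by the cited bound, whose proof builds it recursively on nested partitions.

The Poisson equation is an established alternative to dyadic partitions in random matching (Ambrosio, Stra and Trevisan, 2019; Bobkov and Ledoux, 2021). For $p=2$, that approach uses an $\dot H^{-1}$ norm weighted by one of the measures (Peyre, 2018). This is inconvenient here, because both measures may vanish on many pixels.

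The closest precedent for our argument is the inequality $W_2^2\le4Z_2$, where $Z_2$ is the second-order Zolotarev distance. It is due to Rio (2009) on the line and to Bołbotowski and Bouchitté (2025) in $\mathbb R^d$. The latter authors transport both measures to a common third one, which they obtain from a second-order duality theorem. We also use a third measure, but on the grid a suitable one is given by a formula. Spreading a measure by adding the Laplacian of a non-negative function is the classical operation of balayage (see Baxter and Chacon, 1976; Levine and Peres, 2010), and our positivity check is a discrete form of the inequality of Kato (1972). None of these results is assumed below.

**Our contribution.** We prove the upper bound in two steps.

1. If two non-negative measures differ by $\Delta u$, their squared 2-Wasserstein distance is at most $8\|u\|_1$ (Proposition 2.1).
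2. If $\Delta u$ is the noise and $u$ sums to zero, Parseval's identity gives $\mathbb E\|u\|_2^2\le\sigma^2/9$ (Proposition 3.2).

Since $\|u\|_1\le n\|u\|_2$, we obtain (1) with the constant $8/3<4\sqrt2/\sqrt\pi$. No partition, recursion or normalization is involved. The only facts taken from transport theory are duality and the triangle inequality. The lower bound of LMM already has a short proof, which we include in condensed form.

Theorem 3.3 is the full statement. Theorem 3.5, which is not needed for it, recovers their other three multiscale bounds with $\sqrt{\log n}$ in place of $\log n$.

## 2. Wasserstein metrics for signed measures on the grid

**The grid.** Fix an integer $n\ge2$. As throughout Section 3 of LMM, the grid is cyclic:
$$
G_n=\big(\tfrac1n\mathbb Z/\mathbb Z\big)^2,\qquad \mathsf d(x,y)=\min_{z\in\mathbb Z^2}|x-y+z|.
$$
Distinct pixels are at distance at least $1/n$ and at most $D:=\sqrt2/2$. We identify signed measures on $G_n$ with real functions on $G_n$, and these with periodic functions on $\frac1n\mathbb Z^2$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure on $G_n$. We write $u_\pm=\max(\pm u,0)$.

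**Wasserstein metric.** For non-negative measures $\alpha,\beta$ of equal mass, $W_p^p(\alpha,\beta)$ is the minimum of $\sum_{x,y}\mathsf d(x,y)^p\pi(x,y)$ over all $\pi\ge0$ with marginals $\alpha$ and $\beta$. We use the triangle inequality for $W_2$ and Kantorovich duality (Santambrogio, 2015, Section 5.1 and Theorem 1.39). On a finite set the latter is linear programming duality, and it reads
$$
W_2^2(\alpha,\beta)=\sup_{f:G_n\to\mathbb R}\ \langle f,\alpha\rangle+\langle f^c,\beta\rangle,
\qquad f^c(y):=\min_x\big(\mathsf d(x,y)^2-f(x)\big). \tag{2}
$$

**Extension to signed measures.** Following Mainini (2012), the signed Wasserstein discrepancy between signed measures of equal total mass is
$$
W_p^\pm(\mu,\nu):=W_p(S,T),\qquad S=\mu_++\nu_-,\quad T=\nu_++\mu_-. \tag{3}
$$
All we need from this definition is that $S,T\ge0$ and $S-T=\mu-\nu$.

**Poisson bound on the Wasserstein distance.** The discrete Laplacian is
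$$
\Delta u(x):=n^2\sum_e\big(u(x+e)-u(x)\big),
$$
where $e$ runs over the four vectors $(\pm\frac1n,0)$ and $(0,\pm\frac1n)$. It is a symmetric operator on $G_n$, and $\Delta u$ always sums to zero.

**Proposition 2.1.** *Let $\alpha,\beta$ be non-negative measures on $G_n$ with $\alpha-\beta=\Delta u$. Then*
$$
W_2^2(\alpha,\beta)\le8\|u\|_1.
$$

The idea is to let $\alpha$ and $\beta$ meet at the measure $\alpha+\Delta(u_-)=\beta+\Delta(u_+)$.

## 3. Theoretical contributions

*Complete proofs of all statements are in Appendix A.*

### 3.1. Noise model

We use the model of LMM, Assumption 3.2.

**Assumption 3.1.** The noises $\varepsilon_1,\varepsilon_2$ are independent centered Gaussian vectors indexed by $G_n$. Each has variance $\sigma^2$ at every pixel and covariance $-\sigma^2/(n^2-1)$ between distinct pixels.

Write $\xi:=\varepsilon_1-\varepsilon_2$, and let $P$ be the orthogonal projection onto the functions of zero sum. The assumption gives
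$$
\operatorname{Cov}(\xi)=\frac{2n^2}{n^2-1}\,\sigma^2P. \tag{4}
$$
In particular, $\xi$ sums to zero almost surely, and $\xi(x)\sim\mathcal N(0,2\sigma^2)$ for each $x$.

**Proposition 3.2.** *Under Assumption 3.1, the equation $\Delta u=\xi$ has a unique zero-sum solution, and $\mathbb E\|u\|_2^2\le\sigma^2/9$.*

### 3.2. $W_p$ bound on a single image

Because $8/3<4\sqrt2/\sqrt\pi$, the next theorem contains Theorem 3.5 of LMM.

**Theorem 3.3.** *Let $n\ge2$ and $\mu:G_n\to\mathbb R$, and let $\varepsilon_1,\varepsilon_2$ satisfy Assumption 3.1. For every real $p\ge2$,*
$$
\mathbb E\big[W_p^\pm(\mu+\varepsilon_1,\mu+\varepsilon_2)^p\big]\le\tfrac83\,n\sigma \tag{5}
$$
*and*
$$
C_p\,n^{\frac2p-1}\sigma^{\frac1p}\le\mathbb E\,W_p^\pm(\mu+\varepsilon_1,\mu+\varepsilon_2)\le\big(\tfrac83\,n\sigma\big)^{\frac1p}, \tag{6}
$$
*where*
$$
C_p:=\frac{2^{\frac1p-1}}{\sqrt\pi}\,\Gamma\Big(\frac1{2p}+\frac12\Big).
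$$
*The lower bound holds for every real $p\ge1$.*

*Remark 3.4.* The proof of the upper bounds uses only that $\xi$ is centered with covariance (4), so they also hold for non-Gaussian noise. If only one copy of the image is corrupted, the covariance is halved and the right side of (5) can be divided by $\sqrt2$.

### 3.3. $W_p$ bound on two noisy images

The same function $u$ controls $W_1^\pm$, through the argument of Bobkov and Ledoux (2021, Lemma 1).

**Theorem 3.5.** *Let $n\ge2$, let $\mu,\nu$ be probability measures on $G_n$, and let $\varepsilon_1,\varepsilon_2$ satisfy Assumption 3.1. Set $B:=n\sigma\sqrt{\frac83\log_2n}$. Then*
$$
\mathbb E\,\big|W_1^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)-W_1(\mu,\nu)\big|\le B, \tag{7}
$$
*and for every real $p\ge1$,*
$$
\mathbb E\,W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)\le D^{1-\frac1p}W_1(\mu,\nu)^{\frac1p}+D\big(\sqrt2B\big)^{\frac1p}. \tag{8}
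$$

To compare constants, put $L=\log_2n\ge1$. Since $\frac{16\pi}{3}L\le24L\le(4L+1)^2$, we have
$$
\sqrt2B\le\frac{4\log_2n+1}{\sqrt\pi}\,n\sigma.
$$
Hence (7) and (8) imply Theorems 3.7 and 3.8 of LMM. Their Theorem 3.4 follows from (7) with $\mu=\nu$ and the lower bound in (6) with $p=1$.

## 4. Conclusion and future work

The $(n\sigma)^{1/p}$ bound follows from a deterministic transport inequality and the covariance of the noise. We do not claim that its dependence on $n$ is sharp for Gaussian noise. For $p=2$, however, a better order cannot follow from the covariance of $\xi$ alone. If $(X,Y)$ is a uniformly chosen pair of distinct pixels, then $\xi=n\sigma(\delta_X-\delta_Y)$ satisfies (4), while $W_2^2(\xi_+,\xi_-)=n\sigma\,\mathsf d(X,Y)^2$ has mean of order $n\sigma$. A sharper analysis must use further properties of the noise, such as how evenly it is spread over the grid.

## A. Proofs

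### A.1. Proof of Propositions

**Proof of Proposition 2.1.** Since $\alpha-\beta=\Delta(u_+)-\Delta(u_-)$, we may define
$$
\rho:=\alpha+\Delta(u_-)=\beta+\Delta(u_+).
$$
At each pixel one of $u_+,u_-$ vanishes, and a non-negative function has a non-negative Laplacian wherever it vanishes. Hence $\rho\ge0$. It has the same mass as $\alpha$ and $\beta$.

Let $f:G_n\to\mathbb R$ be arbitrary. As a periodic function, $f^c$ is the pointwise minimum of the paraboloids $q_x(y)=|y-x|^2-f(x)$, for $x\in\frac1n\mathbb Z^2$. Each of them has $\Delta q_x=4$. The paraboloid attaining the minimum at $y$ equals $f^c$ at $y$ and is at least $f^c$ at the four neighbors of $y$. Therefore $\Delta f^c\le4$.

Taking $x=y$ in the definition of $f^c$ also gives $f\le-f^c$. Consequently,
$$
\langle f,\alpha\rangle+\langle f^c,\rho\rangle\le\langle f^c,\rho-\alpha\rangle=\langle\Delta f^c,u_-\rangle\le4\|u_-\|_1.
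$$
By (2), $W_2^2(\alpha,\rho)\le4\|u_-\|_1$. In the same way, $W_2^2(\beta,\rho)\le4\|u_+\|_1$. The triangle inequality now gives
$$
W_2^2(\alpha,\beta)\le2W_2^2(\alpha,\rho)+2W_2^2(\beta,\rho)\le8\|u\|_1.\qquad\square
$$

**Proof of Proposition 3.2.** The functions $x\mapsto n^{-1}\exp(2\pi i\,k\cdot x)$, for $k\in\mathbb Z^2\cap(-\frac n2,\frac n2]^2$, form an orthonormal eigenbasis of $-\Delta$. The eigenvalues are
$$
\lambda_k=4n^2\Big(\sin^2\frac{\pi k_1}n+\sin^2\frac{\pi k_2}n\Big)\ge16|k|^2,
$$
where we used $|\sin\pi t|\ge2|t|$ for $|t|\le\frac12$.

By (4), the coefficients of $\xi$ in this basis satisfy $\hat\xi_0=0$ and $\mathbb E|\hat\xi_k|^2\le\frac83\sigma^2$. The unique zero-sum solution is given by $\hat u_k=-\hat\xi_k/\lambda_k$ for $k\ne0$. For each $j\ge1$, at most $8j$ indices have $\max(|k_1|,|k_2|)=j$. Parseval's identity thus yields
$$
\mathbb E\|u\|_2^2\le\frac83\sigma^2\sum_{j\ge1}\frac{8j}{(16j^2)^2}=\frac{\sigma^2}{12}\sum_{j\ge1}\frac1{j^3}\le\frac{\sigma^2}9,
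$$
because $\sum_{j\ge1}j^{-3}=1.202\ldots<\frac43$. $\square$

### A.2. Proof of Theorems

**Proof of Theorem 3.3.** Let $S,T$ be the measures in (3) for the pair $(\mu+\varepsilon_1,\mu+\varepsilon_2)$. Then $S-T=\xi=\Delta u$, with $u$ as in Proposition 3.2.

*Upper bound.* Since $\mathsf d\le1$ and $p\ge2$, Proposition 2.1 and the Cauchy–Schwarz inequality give
$$
W_p^p(S,T)\le W_2^2(S,T)\le8\|u\|_1\le8n\|u\|_2.
$$
By Proposition 3.2, $\mathbb E\|u\|_2\le\sigma/3$. This proves (5), and Jensen's inequality gives the upper bound in (6).

*Lower bound (the argument of LMM).* Let $p\ge1$. Any coupling of $S$ and $T$ moves mass at least $\xi_+(x)$ away from each pixel $x$, over a distance of at least $1/n$. By concavity of $t\mapsto t^{1/p}$,
$$
W_p(S,T)\ge n^{\frac2p-1}\Big(\frac1{n^2}\sum_x\xi_+(x)\Big)^{\frac1p}\ge n^{\frac2p-1}\,\frac1{n^2}\sum_x\xi_+(x)^{\frac1p}.
$$
Since $\xi(x)\sim\mathcal N(0,2\sigma^2)$, the Gaussian moment formula gives
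$$
\mathbb E\big[\xi_+(x)^{1/p}\big]=\frac{(2\sigma)^{1/p}}{2\sqrt\pi}\,\Gamma\Big(\frac1{2p}+\frac12\Big)=C_p\,\sigma^{1/p}.
$$
Taking expectations finishes the proof. $\square$

**Proof of Theorem 3.5.** For a zero-sum function $h$, let $\|h\|_{\mathrm{KR}}$ be the supremum of $\langle f,h\rangle$ over 1-Lipschitz functions $f$. This is a norm. Kantorovich–Rubinstein duality states that $W_1(\alpha,\beta)=\|\alpha-\beta\|_{\mathrm{KR}}$ for non-negative measures of equal mass (Santambrogio, 2015, Section 3.1). By (3),
$$
W_1^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)=\|\mu-\nu+\xi\|_{\mathrm{KR}}.
$$
So (7) will follow once we show that $\mathbb E\|\xi\|_{\mathrm{KR}}\le B$.

Every 1-Lipschitz $f$ satisfies
$$
\langle f,-\Delta f\rangle=\frac{n^2}2\sum_{x,e}\big(f(x+e)-f(x)\big)^2\le2n^2.
$$
As $\xi=\Delta u$, the Cauchy–Schwarz inequality for this quadratic form gives $\|\xi\|_{\mathrm{KR}}^2\le2n^2\langle u,-\Delta u\rangle$. With the eigenvalue count from the proof of Proposition 3.2,
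$$
\mathbb E\|\xi\|_{\mathrm{KR}}^2\le2n^2\sum_{k\ne0}\frac{\mathbb E|\hat\xi_k|^2}{\lambda_k}\le\frac83n^2\sigma^2\sum_{1\le j\le n/2}\frac1j\le B^2.
$$
The last step uses $\sum_{1\le j\le n/2}1/j\le1+\ln(n/2)\le\log_2n$. This proves (7).

Finally, $\mathsf d^p\le D^{p-1}\mathsf d$ implies $(W_p^\pm)^p\le D^{p-1}W_1^\pm$. Jensen's inequality and (7) give
$$
\mathbb E\,W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)\le D^{1-\frac1p}\big(W_1(\mu,\nu)+B\big)^{\frac1p}.
$$
Since $t\mapsto t^{1/p}$ is subadditive and $1/D=\sqrt2$, we obtain (8). $\square$
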